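# On the Undecidability of Improving Age-Based MAP Estimation of Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo and Pappas optimize transmissions from a finite Markov source over a packet-drop channel. Their maximum a posteriori (MAP) receiver evaluates its belief from the content and age of the latest update. The exact MAP receiver also conditions on the absence of later updates. We show that no algorithm decides whether this refinement lowers the optimal cost. This holds for Hamming error, for every fixed positive rational success probability, and for positive rational sources with 584 states that reach stationarity in three slots. It covers the Lagrangian problem and, on lossy channels, the frequency-constrained problem. When an improvement exists, the age of information (AoI) that the receiver must track to obtain it has no computable bound. We also construct a source whose Lagrangian problem under exact MAP has an optimal stationary deterministic policy, but no computable one. Finally, with exact MAP, context-aware costs in $\{0,1\}$ and a lossy channel, no algorithm approximates the constrained optimum within any finite factor. MAP ties are broken in a fixed order throughout. The cost differences in our constructions can be very small, and the Hamming Lagrangian optimum remains computable to any additive accuracy.

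**Index Terms**—Age of information, maximum a posteriori estimator, implicit information, undecidability.

## I. Introduction

A sensor that reports selectively informs its receiver even when nothing arrives. If certain source states would have triggered a transmission, then silence makes those states less likely. Designers of networked control systems must decide whether this information is worth using.

This paper examines that decision in the semantics-aware model of Luo and Pappas [1]. They define the MAP estimate through the posterior given all channel outputs [1, Eq. (3)]. They then evaluate the posterior as a row of $M^{\Theta_t}$, where $M$ is the transition matrix and $\Theta_t$ is the AoI [1, Eq. (5)]. The two expressions agree when transmissions do not depend on the unobserved source, but they can differ otherwise. We call the resulting receivers *exact MAP* and *age-based MAP*, respectively.

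For age-based MAP, [1] develops switching policies and an algorithm that truncates the AoI, on the grounds that $M^\theta$ converges quickly. We ask how far this program can be extended to exact MAP. Our contributions are the following.

(1) We prove that it is undecidable whether exact MAP improves on the optimum of [1] at all (Theorem 1). The cost is Hamming error, the source has 584 states, and $M^3$ has identical rows. Truncating the AoI at three therefore loses nothing for age-based MAP. Nevertheless, no computable truncation level suffices to find an improvement whenever one exists. The result covers the Lagrangian problem and, on lossy channels, the constrained problem.

(2) We construct a finite rational source for which the Hamming Lagrangian problem with exact MAP has optimal stationary deterministic policies, none of them computable (Theorem 2). Hence no general structure theorem for this receiver can give optimal thresholds as computable functions of the AoI.

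(3) We show that, with exact MAP, a lossy channel and context-aware costs in $\{0,1\}$, it is undecidable whether the constrained optimum is zero (Theorem 3). This excludes approximation within any factor.

These results do not exclude additive approximation, as Proposition 1 shows for Hamming error.

Section II discusses earlier work, and Section III states the model. Section IV builds sources that simulate automata. Section V derives the main results, and Section VI concludes.

## II. Related Work

The age-based belief is the true posterior in pull-based systems, where MAP estimation has been studied in [2], [3]. In push-based systems, the sensor and the receiver are coupled through silence. For suitably symmetric and unimodal sources, simple estimators and threshold policies are jointly optimal [4], [5]. For general finite sources, the joint problem admits a dynamic program over beliefs [5], [6].

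The benefit of silence for finite sources is studied in [7], [8]. The latter identifies tractable special cases and exhibits multiple local optima. Talli et al. [9] attribute PPAD-hardness to a push-based control problem by viewing it as a Markov game. Recent work exploits silence through learning [10] and through new sampling rules [11]. Boche et al. [12] study the decidability of estimating linear plants over noisy channels, where the difficulty comes from zero-error capacity.

The closest undecidability results concern probabilistic automata and unobservable Markov decision processes [13]–[15]. Chatterjee et al. [16] show that the exact value problem remains undecidable under ergodicity, although approximation is decidable. We borrow three known devices:

- embedding signed matrices in positive stochastic matrices, due to Turakainen [17];
- encoding Post's correspondence problem arithmetically, as in [13], [14];
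- obtaining noncomputable solutions of a finite system from a computable tree with no computable path [18], in the spirit of Hanf's tilings [19].

Those undecidability results do not apply directly here. First, the source is uncontrolled, so no action selects a transition matrix. Second, the sensor sees the entire state and may reveal it at any time. Third, each delivery replaces the receiver's belief and interrupts any computation stored in it. Our construction addresses these three obstacles. To our knowledge, undecidability was not previously known for remote estimation of a finite Markov source over a packet-drop channel.

## III. System Model and Problem Formulation

### A. System Model

The source $\{X_t\}$ is an irreducible Markov chain on a finite ordered set $\mathbb X$, with transition matrix $M$. In slot $t$, the sensor observes $X_t$ and chooses $U_t\in\{0,1\}$. An attempt ($U_t=1$) succeeds independently with probability $p_s=1-p_f$. The channel output is $Y_t=X_t$ after a success, and $Y_t=\mathcal E$ otherwise. In the latter case we call the slot *silent*. The initial state $X_0$ is delivered at time zero.

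A policy $\pi$ may use $X_{0:t}$, $Y_{0:t-1}$, past actions and private randomness. A receiver $g$ maps $Y_{0:t}$ to an estimate $\hat X_t$. Let $Z_t$ be the latest delivered state and $\Theta_t$ its age. The age-based and exact MAP receivers are
$$
g_{\rm age}(z,\theta)=\arg\max_x M^\theta_{z,x},\qquad
g_\pi(y_{0:t})=\arg\max_x \Pr{}^{\pi}[X_t=x,\ Y_{0:t}=y_{0:t}].
$$
Both break ties in favor of the first state in the order.

**Definition 1.** A receiver is *$\Theta_{\max}$-truncated* if its estimate is a function of $(Z_t,\min\{\Theta_t,\Theta_{\max}\})$.

### B. Performance Measure

Let $\Delta_t$ count the consecutive slots spent in the current error $(X_t,\hat X_t)$, with $\Delta_t=0$ if the estimate is correct. As in [1], an error costs $\rho_{X_t,\hat X_t}(\Delta_t)$, where each $\rho_{i,j}$ is nonnegative and non-decreasing. A correct estimate costs nothing. The *Hamming cost* is the case $\rho_{i,j}\equiv1$ for $i\ne j$.

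Write $\mathcal J$ and $F$ for the upper limits of the expected time averages of the cost and of $U_t$.

### C. Problem Formulation

The *constrained problem* minimizes $\mathcal J$ subject to $F\le F_{\max}$. The *Lagrangian problem* minimizes $\mathcal L=\mathcal J+\lambda F$. Their optimal values are $\mathcal J_{\rm age},\mathcal L_{\rm age}$ under age-based MAP, and $\mathcal J^*,\mathcal L^*$ under exact MAP.

For a fixed policy, exact MAP minimizes the error probability in every slot. Thus, for Hamming cost, $\mathcal J^*$ and $\mathcal L^*$ are also the optima over all pairs $(\pi,g)$.

**Definition 2.** A *stationary deterministic* policy has the form $U_t=\pi(X_t,Z_{t-1},\Theta_{t-1},\Delta_{t-1})$ used in [1]. It is *computable* if some algorithm evaluates this function.

## IV. Sources That Simulate Automata

Fix a rational $p_s\in(0,1]$. We build a source in which the sensor should report a random letter exactly when the receiver is about to guess it incorrectly. A sequence of guesses then determines what silence means. Conditioning on that silence applies a prescribed product of matrices to the belief.

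### A. The Driving Chain

Let $\Sigma$ be an alphabet of size $K\ge3$, and let $n\ge4$ be a power of two. For each $a\in\Sigma$, take a rational matrix $B_a$ of order $n-1$ and a rational column vector $\beta_a$. We require, for all row vectors $x$,
$$
\|xB_a\|\le\tfrac12\|x\|,\qquad |x\beta_a|\le2\|x\|, \tag{1}
$$
where $\|\cdot\|$ is the maximum norm.

Delete the all-ones column of the Sylvester–Hadamard matrix of order $n$, and let $\mathcal Q\subset\{\pm1\}^{n-1}$ be the set of resulting rows. Then
$$
\sum_{q\in\mathcal Q}q=0,\qquad \sum_{q\in\mathcal Q}q^\top q=n\mathbf I. \tag{2}
$$

The driving chain has state space $\mathbb V=\{*\}\cup\big((\Sigma\cup\{0\})\times\mathcal Q\big)$. A state $v=(j,q)$ has *class* $j$ and *tag* $q(v)=q$, and we put $q(*)=0$. Set
$$
\nu(*)=\frac12,\quad \nu(j,q)=\frac1{2n(K+1)},\quad
\epsilon=\frac{p_s}{12n(K+1)},\quad r=\frac{K-1}{2(K+1)}.
$$
Define $h_a(q,q')=q\beta_a+qB_aq'^\top$ for $a\in\Sigma$, and $h_0=\frac1{K-1}\sum_{a\in\Sigma}h_a$. The transition matrix is given by $P(v,*)=1/2$ and
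$$
P\big(v,(j,q')\big)=\nu(j,q')+\frac{\epsilon}{np_s}
\begin{cases}(h_j-h_0)(q(v),q'),&j\in\Sigma,\\ h_0(q(v),q'),&j=0.\end{cases} \tag{3}
$$

We say that $v$ *mismatches* $a$ if its class lies in $\Sigma\setminus\{a\}$. These states have total $\nu$-mass $r$. Let $D_a$ be the diagonal matrix with entry $p_f$ at these states and $1$ elsewhere. It gives the probability of silence when the sensor attempts exactly on mismatches.

For a row vector $b$ on $\mathbb V$, write $m(b)=\sum_vb(v)$ and $s(b)=\sum_vb(v)q(v)$.

**Lemma 1.** The matrix $P$ is stochastic, $\nu/2\le P(v,\cdot)\le3\nu/2$, and every row of $P^2$ equals $\nu$. Moreover,
$$
m(bPD_a)=(1-p_sr)\,m(b)+\epsilon\, s(b)\beta_a,\qquad
s(bPD_a)=\epsilon\, s(b)B_a. \tag{4}
$$

*Proof:* See Appendix A. ∎

### B. Embedding an Automaton

An *automaton* over a nonempty alphabet $\Gamma$ consists of an integer row vector $\alpha$ and, for each $a\in\Gamma$, an integer matrix $A_a$ and column vector $\eta_a$. All have dimension $d\ge1$. Its output is
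$$
f(u_1\cdots u_t)=\alpha A_{u_1}\cdots A_{u_{t-1}}\eta_{u_t}.
$$
Suppose a device updates finitely many integer registers affinely at each letter and outputs an integer polynomial of degree at most two in them. Such a device is an automaton, because the monomials of degree at most two evolve linearly.

Add two *reset letters* to form $\Sigma=\Gamma\cup\{\oplus,\ominus\}$, and put $f=0$ on words containing either of them. Pad with zeros so that $n=d+2$ is a power of two. For $x=(x_0,x')\in\mathbb R\times\mathbb R^d$, define
$$
\begin{aligned}
xB_a&=(0,\ x'A_a/L),& x\beta_a&=x'\eta_a/L \quad(a\in\Gamma),\\
xB_\oplus&=-xB_\ominus=(0,\ x_0\alpha/L),& x\beta_\oplus&=-x\beta_\ominus=2x_0.
\end{aligned}\tag{5}
$$
Choose the positive integer $L$ so large that (1) holds and $|x\beta_a|\le\|x\|/2$ for $a\in\Gamma$.

The *matching reset* of a tag $q$ is $\oplus$ if $q_0=1$, and $\ominus$ otherwise. It maps $q$ to $(0,\alpha/L)$. This lets the same computation restart after each delivery.

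Put $c=\epsilon/L<1/2$. For infinite words $u,w$ over $\Sigma$, define
$$
\Phi(u)=\sum_{t\ge1}c^tf(u_1\cdots u_t),\qquad
G(v,w)=\sum_{t\ge1}\epsilon^t q(v)B_{w_1}\cdots B_{w_{t-1}}\beta_{w_t}. \tag{6}
$$

The source is $X_t=(I_t,V_t)\in\Sigma\times\mathbb V$, with $(\oplus,*)$ first in the order and
$$
M_{(i,v),(i',v')}=R(v,i')\,P(v,v'). \tag{7}
$$
Here $R(v,i')=\frac1{2K}+\frac12\mathbf 1\{i'=j\}$ if $v$ has class $j\in\Sigma$, and $R(v,i')=1/K$ otherwise. Thus the *label* $I_{t+1}$ is a noisy copy of the class of $V_t$.

**Lemma 2.** The following hold.

i. We have $|G|\le3\epsilon$. If $v\ne *$ and $w$ is the matching reset of $q(v)$ followed by $u$, then $G(v,w)=\gamma_u:=2\epsilon+c\,\Phi(u)$. In all other cases $G(v,w)\le\epsilon$.

ii. The matrix $M$ is positive and rational, and $M^3$ has identical rows.

iii. For $\theta\ge1$, the estimate $g_{\rm age}((i,v),\theta)$ has the form $(a,*)$. At $\theta=1$, the letter $a$ maximizes $R(v,\cdot)$. At $\theta=2$, it is the matching reset of $q(v)$ if $v\ne *$. At $\theta\ge3$, it is $\oplus$.

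*Proof:* See Appendix B. ∎

### C. The Optimal Cost

Consider any receiver at the end of slot $t$. Its *plan* $W_t$ is the sequence of labels it would output in slots $t+2,t+3,\ldots$ if every slot after $t$ were silent. Let $N_t$ indicate that $V_t$ mismatches the first letter of $W_{t-1}$.

For an infinite word $u$, let $g_u$ agree with $g_{\rm age}$ at ages $0,1,2$ and output $(u_{\theta-2},*)$ at ages $\theta\ge3$. In particular, $g_{\rm age}=g_{\oplus\oplus\cdots}$. Define
$$
\kappa(v)=\tfrac12\max_iR(v,i),\qquad
\bar J=1-\sum_v\nu(v)\kappa(v),\qquad
\Lambda(\gamma)=\bar J+\frac{(2-p_s)\,r}{8(1+\gamma)}.
$$

**Lemma 3.** Take the Hamming cost and $\lambda=9p_s/8$.

i. Let $|\gamma|\le3\epsilon$, and let $(\pi,g)$ be any pair. Suppose that, almost surely, $G(V_t,W_t)\le\gamma$ in every slot with a delivery. Then $\mathcal L\ge\Lambda(\gamma)$.

ii. The receiver $g_u$ with the policy $U_t=N_t$ achieves
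$$
F=\frac r{1+\gamma_u},\qquad \mathcal J=\bar J-\Big(p_s-\frac{p_f}4\Big)F,\qquad \mathcal L=\Lambda(\gamma_u).
$$

iii. If $p_s<1$, the receiver $g_u$ with the policy $U_t=\mathbf 1\{V_t\ne *\}$ achieves $F=1/2$ and $\mathcal J<\bar J-(p_s-p_f/4)F$.

*Proof:* See Appendix C. ∎

The function $\Lambda$ is strictly decreasing, and $\Phi(\oplus\oplus\cdots)=0$. Lemmas 2 and 3 therefore give
$$
\mathcal L_{\rm age}=\Lambda(2\epsilon),\qquad
\mathcal L^*=\Lambda\Big(2\epsilon+c\sup_u\Phi(u)\Big). \tag{8}
$$

## V. Computability Results

### A. Undecidability of Improvement

**Theorem 1.** Fix a rational $p_s\in(0,1]$ and the Hamming cost. Consider positive rational transition matrices $M$ of order 584 such that $M^3$ has identical rows.

i. For $\lambda=9p_s/8$, no algorithm decides from $M$ whether $\mathcal L^*<\mathcal L_{\rm age}$.

ii. If $p_s<1$, there is a fixed rational $F_{\max}\in(0,1)$ for which no algorithm decides whether $\mathcal J^*<\mathcal J_{\rm age}$.

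iii. In either problem, there is no computable function $\Theta_{\max}(M)$ such that, whenever the age-based optimum can be improved, some $\Theta_{\max}(M)$-truncated receiver improves it.

*Proof:* An instance of Post's correspondence problem consists of five pairs of words $(a_k,b_k)$ over $\{1,2\}$. A solution is a nonempty index sequence for which the concatenated $a$-words and $b$-words agree. Solvability is undecidable [20]. It remains undecidable when the first index must be $1$, since one can try each pair in the first position. We use this version.

Take $\Gamma=\{1,\ldots,5,\#\}$. Two registers $\xi_1,\xi_2$ hold the base-three values of the two concatenations, starting from $a_1$ and $b_1$. Distinct words over $\{1,2\}$ have distinct values.

The letter $k$ appends $(a_k,b_k)$, which is an affine update, and outputs zero. The letter $\#$ outputs $1-2(\xi_1-\xi_2)^2$ and has $A_\#=0$. Consequently,
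$$
\Phi(u)>0\iff u\text{ begins with }k_1\cdots k_t\#\text{ for a solution }1k_1\cdots k_t,\ t\ge0. \tag{9}
$$
There are six monomials, so $d=6$ and $n=K=8$. The source has $8(1+9\cdot8)=584$ states. Part (i) follows from (8) and (9).

For part (ii), set $F_{\max}=r/(1+2\epsilon)$ and
$$
J^\circ=\Lambda(2\epsilon)-\lambda F_{\max}=\bar J-(p_s-p_f/4)F_{\max}.
$$
Every feasible pair with $\mathcal L\ge\Lambda(2\epsilon)$ has $\mathcal J\ge J^\circ$. Lemma 3 then gives $\mathcal J_{\rm age}=J^\circ$. It also gives $\mathcal J^*=J^\circ$ if the instance has no solution.

If there is a solution, choose $u$ with $\Phi(u)>0$. The policy of Lemma 3.ii has $F<F_{\max}$ and lies on the line $\mathcal J=\bar J-(p_s-p_f/4)F$. The policy of Lemma 3.iii has $F>F_{\max}$ and lies strictly below that line. Both use the receiver $g_u$. A suitably biased initial coin toss at the sensor therefore gives $F=F_{\max}$ and $\mathcal J<J^\circ$.

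For part (iii), any improvement requires a plan with $G>2\epsilon$, by Lemma 3.i. By Lemma 2.i and (9), this plan starts with a reset followed by $k_1\cdots k_t\#$, where $1k_1\cdots k_t$ is a solution. Its letters in positions $t+1$ and $t+2$ differ. The receiver must therefore distinguish the ages $t+2$ and $t+3$, so $\Theta_{\max}\ge t+3$. A computable $\Theta_{\max}(M)$ would bound the length of a shortest solution, and exhaustive search would decide solvability. ∎

The undecidability extends to any lasting-impact functions with $\rho_{i,j}(1)=1$ if periodic sources are allowed. Append the parity of $t$ to the state. The enlarged source never stays in the same state, so $\Delta_t\le1$ and the cost equals the Hamming cost. The receiver knows the parity, so the optimal values are unchanged.

### B. Noncomputable Optimal Policies

Theorem 1 excludes a single algorithm for all sources. The next result exhibits the obstruction within one source.

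**Theorem 2.** Fix a rational $p_s\in(0,1]$, the Hamming cost and $\lambda=9p_s/8$. There is a finite positive rational matrix $M$, with $M^3$ having identical rows, such that under exact MAP:

i. some stationary deterministic policy attains $\mathcal L^*$;

ii. no computable stationary deterministic policy attains $\mathcal L^*$.

*Proof:* There is an infinite computable binary tree with no computable infinite path [18]. Consider a nondeterministic Turing machine, with one tape infinite to the right, that guesses successive bits and halts when they leave this tree. It has an infinite run by König's lemma, but no computable infinite run.

Write the configuration after $k$ steps as a word $C_k$ of length $k+1$, with the state marked on the scanned cell. Encode step $k$ as a two-track block. The upper track is $C_{k-1}$ followed by a blank, and the lower track is $C_k$.

Since a move is local, a deterministic finite automaton can check that the lower track is a successor of the upper track. Encode a run by writing its blocks in order, each followed by $\#$. In every run, the $k$th $\#$ occupies the same position $t_k=\sum_{i=1}^k(i+2)$. Put $t_0=0$.

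Regard the configuration symbols as nonzero digits in a sufficiently large base. Use three registers:

- $\xi_1$ and $\xi_2$ hold the values of the upper and lower tracks of the current block;
- $\xi_3$ holds the required value of the upper track, initially that of $C_0$ followed by a blank.

Further registers hold the indicator vector of the checker's state. Letters other than $\#$ extend the block and output zero. The letter $\#$ outputs
$$
1-2(\xi_1-\xi_3)^2-2\cdot\mathbf 1\{\text{the checker rejects}\}.
$$
It then sets $\xi_3$ to the value of the lower track followed by a blank, and resets the other registers. All updates are affine, so this defines an automaton. A valid block scores $1$, and an invalid block scores at most $-1$.

Every encoded infinite run has $\Phi=\sum_{k\ge1}c^{t_k}$. For any other word $u$, let $k\ge1$ be the least index such that its first $t_k$ letters do not encode a $k$-step run. Consider the first letter from $\{\#,\oplus,\ominus\}$ after position $t_{k-1}$.

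- If there is none, or it is a reset, the positions after $t_{k-1}$ contribute zero to $\Phi(u)$.
- Otherwise it is a $\#$ at some position $t$, and it closes an invalid block. The positions after $t_{k-1}$ then contribute at most $-c^t+\sum_{j>t}c^j<0$.

In both cases $u$ scores less than an infinite run. The maximizers of $\Phi$ are therefore exactly the encoded infinite runs, and none is computable.

Build $M$ from this automaton, and let $u$ be a maximizer. The policy of Lemma 3.ii depends only on $(X_t,Z_{t-1},\Theta_{t-1})$ and attains the value $\mathcal L^*$ in (8). Replacing $g_u$ by exact MAP cannot increase its cost. This proves (i).

Now let $\pi$ be a computable stationary deterministic policy. A delivery of $z$ sets $\Theta_t=\Delta_t=0$. By the Markov property, the exact MAP estimate after $\theta$ further silent slots depends only on $(z,\theta)$. It is computable by induction on $\theta$: enumerate the source paths, evaluate $\pi$ along each path using the earlier estimates, and compare finite rational sums.

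Thus the plan adopted at a delivery is one of finitely many computable words. By Lemma 2.i, the corresponding values of $G$ have a maximum strictly below $2\epsilon+c\max_u\Phi(u)$. Lemma 3.i and (8) give $\mathcal L>\mathcal L^*$, which proves (ii). ∎

### C. Context-Aware Costs

When errors differ in significance, exact MAP need not minimize the cost. The sensor may then use silence to keep the receiver away from costly estimates. This leads to a stronger form of hardness.

**Theorem 3.** Fix a rational $p_s\in(0,1)$. The input consists of a positive rational $M$, a rational $F_{\max}\in(0,1)$, and constant costs $\rho_{i,j}\in\{0,1\}$ that depend only on the estimate $j$. It is undecidable whether $\mathcal J^*=0$. Consequently, for no finite $C$ can an algorithm always return a rational $\hat J$ with $\mathcal J^*\le\hat J\le C\mathcal J^*$.

*Proof:* See Appendix D. ∎

### D. Additive Approximation

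A standard blocking argument shows that Theorem 1.i cannot be strengthened to an undecidable problem with a prescribed additive gap.

**Proposition 1.** Let $M$ be irreducible and aperiodic, with stationary distribution $\mu$, and take the Hamming cost. Let $C_T(x)$ be the least expected Lagrangian cost of the $T$ slots following a delivery of $x$. Put $C_T=\sum_x\mu(x)C_T(x)$. Then
$$
\frac{C_T}T\le\mathcal L^*\le\frac{C_T}T+\frac{1+\lambda}{p_sT}.
$$
For rational data, $C_T$ is computable by finite enumeration.

*Proof:* Conditional on the entire history through slot $kT$, the next $T$ slots cost at least $C_T(X_{kT})$. Averaging over $k$ gives the lower bound.

For the upper bound, alternate optimal $T$-slot blocks with phases that transmit until a success. Each such phase has expected cost at most $(1+\lambda)/p_s$. Its length is independent of the source, so the states at the starts of blocks have limiting distribution $\mu$. The Markov renewal-reward theorem gives the bound. ∎

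## VI. Conclusion

The program of [1], which seeks an optimal stationary policy with a finite description, cannot be extended to exact MAP estimation of all finite Markov sources. Even for Hamming error and sources that mix in three slots, the existence of an improvement is undecidable. For one such source, every optimal stationary deterministic policy of the Lagrangian problem is noncomputable. Exact results therefore need restrictions beyond fast mixing. Our constructions rely on exact ties, and we leave open what happens for generic sources, reversible sources and very small alphabets.

## Appendix A: Proof of Lemma 1

Write $P=\mathbf 1\nu+E$. By (1), $|h_a|\le2+(n-1)/2\le n$ and $|h_0|\le2n$. Hence
$$
|E(v,(j,q'))|\le3\epsilon/p_s=\nu(j,q')/2.
$$
The definition of $h_0$ gives
$$
\sum_{j\in\Sigma\cup\{0\}}E\big(v,(j,q')\big)=0\quad\text{for all }v,q'. \tag{A1}
$$
Thus $E\mathbf 1=0$, and $P$ is stochastic with the stated bounds.

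The row $E(v,\cdot)$ is linear in $q(v)$ and does not depend on the class of $v$. The first fact and (2) give $\nu E=0$. The second fact and (A1) give $E^2=0$. Therefore $P^2=\mathbf 1\nu$.

Off the state $*$, the diagonal of $D_a$ equals $p_f$ plus $p_s$ times the indicator of the classes $a$ and $0$. By (3) and (A1),
$$
\sum_j(ED_a)\big(v,(j,q')\big)=\frac\epsilon n\,h_a(q(v),q').
$$
Multiply by $b(v)$ and sum over $v$ and $q'$, first with weight $1$ and then with weight $q'$. By (2),
$$
m(bED_a)=\epsilon s(b)\beta_a,\qquad s(bED_a)=\epsilon s(b)B_a.
$$
Finally, $m(\nu D_a)=1-p_sr$ and $s(\nu D_a)=0$. This proves (4).

## Appendix B: Proof of Lemma 2

*Part (i):* Every $B_a$ sets the coordinate $x_0$ to zero, and $|x\beta_a|\le\|x\|/2$ whenever $x_0=0$. For $t\ge2$, the $t$th term of $G$ is therefore at most $(\epsilon/2)^t$ in absolute value. These terms total at most $\epsilon/2$ in absolute value.

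The first term is $2\epsilon$ for the matching reset and $-2\epsilon$ for the other reset. It is at most $\epsilon/2$ in absolute value for a letter of $\Gamma$. Also $G(*,w)=0$. The stated bounds follow.

After the matching reset, (5) shows that term $t+1$ equals $c^{t+1}f(u_1\cdots u_t)$. Summing gives $\gamma_u$.

*Parts (ii) and (iii):* Positivity and rationality follow from Lemma 1 and (7). For $\theta\ge1$,
$$
M^\theta_{(i,v),(a,v')}=\sum_{\tilde v}P^{\theta-1}(v,\tilde v)\,R(\tilde v,a)\,P(\tilde v,v').
$$
For $\theta\ge3$ we have $P^{\theta-1}(v,\cdot)=\nu$, so the rows coincide.

Since $P(\tilde v,v')<P(\tilde v,*)=1/2$ for $v'\ne *$, every maximizer has $v'=*$. Its label $a$ maximizes the mass of class $a$ under $P^{\theta-1}(v,\cdot)$. For $\theta=1$, this is the same as maximizing $R(v,a)$.

For $\theta=2$, that mass is a constant plus $(\epsilon/p_s)q(v)\beta_a$. If $v\ne *$, it is uniquely maximized by the matching reset. For $\theta\ge3$, all labels tie and the order selects $\oplus$.

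## Appendix C: Proof of Lemma 3

*Estimation cost.* Let $\tilde X_t$ be the estimate that the receiver outputs if slot $t$ is silent. It is determined by $Y_{0:t-1}$, and
$$
\Pr[\hat X_t\ne X_t]\ge\Pr[\tilde X_t\ne X_t]-p_s\mathbb E[U_t]. \tag{C1}
$$
Equality holds if delivered states are estimated correctly and the sensor never attempts when $X_t=\tilde X_t$.

By (7),
$$
M_{(i,v),(a,v')}\le\kappa(v)-\tfrac14\mathbf 1\{v\text{ mismatches }a\},
$$
with equality for $v'=*$. If slot $t$ is silent, the label of $\tilde X_{t+1}$ is the first letter of $W_{t-1}$. Since $V_t$ has law $\nu$ for $t\ge2$,
$$
\Pr[\tilde X_{t+1}\ne X_{t+1}]\ge\bar J+\tfrac14\mathbb E[N_t(1-p_sU_t)],\qquad t\ge2. \tag{C2}
$$
By Lemma 2.iii, equality holds for every receiver $g_u$.

For $N,U\in\{0,1\}$ and $\lambda=9p_s/8$,
$$
\begin{aligned}
\tfrac14N(1-p_sU)+(\lambda-p_s)U&=\frac{2-p_s}8N+\frac{p_s}8|U-N|\\
&\ge\frac{2-p_s}8\Big(N+\frac{p_s}2|U-N|\Big).
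\end{aligned}
$$
Averaging (C1) and (C2) over time gives
$$
\mathcal L\ge\bar J+\frac{2-p_s}8\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[N_t+\frac{p_s}2|U_t-N_t|\Big]. \tag{C3}
$$

*A potential function.* Define
$$
\tau(v,w)=\sum_{t\ge0}\big(PD_{w_1}\cdots PD_{w_t}\mathbf 1\big)(v).
$$
This is the expected time to the next delivery when the sensor attempts exactly on mismatches with $w$. It is finite because each slot has a mismatch with conditional probability at least $r/2$.

Apply (4) repeatedly, starting from the point mass at $v$, and sum over $t$. This gives $\tau=1+(1-p_sr)\tau+G$, so
$$
\tau(v,w)=\frac{1+G(v,w)}{p_sr}. \tag{C4}
$$

Put $\bar\tau=(1+\gamma)/(p_sr)$ and $\Psi_t=\tau(V_t,W_t)$. Let $\Psi'_t=\tau(V_t,W'_{t-1})$, where $W'_{t-1}$ is $W_{t-1}$ with its first letter removed. Splitting off the first step in the definition of $\tau$ gives
$$
\mathbb E[\Psi_{t-1}]=1+\mathbb E[(1-p_sN_t)\Psi'_t].
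$$
In a silent slot $\Psi_t=\Psi'_t$. After a delivery $\Psi_t\le\bar\tau$, by the hypothesis of part (i). Hence
$$
\mathbb E[\Psi_t]\le\mathbb E[(1-p_sU_t)\Psi'_t+p_sU_t\bar\tau].
$$
Subtracting the two relations yields
$$
1+\mathbb E[\Psi_t-\Psi_{t-1}]\le p_s\,\mathbb E\big[N_t\bar\tau+(U_t-N_t)(\bar\tau-\Psi'_t)\big]. \tag{C5}
$$

*Part (i):* Lemma 2.i and (C4) give
$$
\frac{|\bar\tau-\Psi'_t|}{\bar\tau}\le\frac{6\epsilon}{1-3\epsilon}\le\frac{p_s}2.
$$
The variables $\Psi_t$ are bounded. Summing (C5) therefore shows that the lower limit in (C3) is at least $1/(p_s\bar\tau)=r/(1+\gamma)$. Thus $\mathcal L\ge\Lambda(\gamma)$.

*Part (ii):* Every delivery after time zero has $V_t\ne *$, and its plan satisfies $G(V_t,W_t)=\gamma_u$. Thus (C5) holds with equality for $\gamma=\gamma_u$. With $U_t=N_t$, it gives $F=r/(1+\gamma_u)$ as a limit.

The sensor never attempts at $V_t=*$, so (C1) and (C2) are also equalities. They give the stated values of $\mathcal J$ and $\mathcal L$.

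*Part (iii):* Here $F=1-\nu(*)=1/2$, and (C1) and (C2) are again equalities. We have $N_t(1-p_sU_t)=p_fN_t$. Neither $*$ nor class $0$ ever mismatches, so $\mathbb E[N_t]\le K/(2(K+1))<F$ for $t\ge2$. Since $p_f>0$, the strict inequality follows.

## Appendix D: Proof of Theorem 3

We reduce from the halting problem for deterministic two-counter machines started with empty counters, which is undecidable [21]. Each nonhalting state has either one increment transition, or a decrement transition and a zero transition for the same counter. Let $\Gamma$ be the set of transitions, assumed nonempty, and let $\Sigma=\Gamma\cup\{\oplus,\ominus\}$.

*Encoding the machine.* A configuration $y$ consists of the state's indicator vector and the two counters. Let $\alpha$ be the initial configuration, and let $\iota(y)$ be the sum of the indicator coordinates. Using $\iota(y)$ as the constant $1$, each transition $a$ acts by a linear map $A_a$ that sets the target state and updates the counter.

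Let $y\eta_a$ equal $\iota(y)$ minus the indicator of the source state of $a$, plus the tested counter if $a$ is a zero transition. From a configuration with nonnegative counters, $a$ is the correct move exactly when $y\eta_a\le0$ and the counters of $yA_a$ are nonnegative.

Choose an integer $C_0$ larger than $|\iota(y)|$ and all $|y\eta_a|$ for $\|y\|\le1$. On vectors $x=(x_0,e,y)$, define
$$
\begin{aligned}
xB_a&=(0,\ y\eta_a+C_0x_0,\ yA_a)/L\qquad(a\in\Gamma),\\
xB_\oplus&=(0,\ \iota(y)-C_0x_0,\ x_0\alpha)/L,\\
xB_\ominus&=(0,\ \iota(y)+C_0x_0,\ -x_0\alpha)/L.
\end{aligned}
$$
Take every $\beta_a=0$, and take $L$ large enough for (1). Pad with zeros so that $n\ge3/p_f$ is a power of two, and construct $P$ by (3).

A vector *passes* if $e\le0$ and its counters are nonnegative. A word $w$ is *safe* for $q$ if $qB_{w_1}\cdots B_{w_t}$ passes for every nonempty prefix.

From any tag, the matching reset passes and loads $\alpha$. If $q_0=1$, it is the only first letter that passes. Afterwards $x_0=0$, every reset fails, and only the machine's correct move passes. Consequently:

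- If the machine never halts, every $q\in\mathcal Q\cup\{0\}$ has an infinite safe word.
- If it halts after $T_0$ steps, no tag with $q_0=1$ has a safe word of length $T_0+2$.

*The source and the costs.* We define column vectors on $\mathbb V$. Let $\phi_0=0$, and let $\phi_1(v)$ be half the $e$-coordinate of $q(v)$. Let $\phi_2(v)$ and $\phi_3(v)$ be minus half its two counter coordinates. Then $|\phi_k|\le1/2$, and $s(b)$ passes exactly when $b\phi_k\le0$ for all $k$.

For $a\in\Sigma$, let $\ell_a(v)$ equal $1/2$ on the classes $a$ and $0$. Let it equal $-1/(p_f(K-1))$ on the other classes, and zero at $*$.

Put $\sigma=1/(4(K+4))$. The labels are the letters $a\in\Sigma$, four test labels $\mathsf t_0,\ldots,\mathsf t_3$, and $1/\sigma$ filler labels. Set
$$
R(v,a)=\sigma p_f\big(1+p_f\ell_a(v)\big),\qquad R(v,\mathsf t_k)=\sigma\big(1+p_f\phi_k(v)\big).
$$
These entries lie in $(0,2\sigma]$ and total at most $1/2$. Divide the remaining mass equally among the fillers, each of which receives at most $\sigma$.

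Define $M$ by (7). Call the estimates $(a,*)$ with $a\in\Sigma$ *harmless*, and place them first in the order. An error costs zero if the estimate is harmless, and one otherwise. Set $F_{\max}=1-1/(2(K+1))$.

*The posterior.* Fix any policy and an output history of positive probability. Let $b_t$ be the posterior of $V_t$. If slot $t$ is silent, then $b_t$ is proportional to $b_{t-1}P\tilde D_t$. Here $\tilde D_t$ is the diagonal matrix of silence probabilities given $V_t$ and the earlier outputs, so its entries lie in $[p_f,1]$.

Since all $\beta_a$ vanish, the positive vector $b_{t-1}P$ gives equal mass to all classes. Hence, in a silent slot,
$$
b_t\ell_a\le0,\quad\text{with equality exactly when }\tilde D_t=D_a\text{ off }*. \tag{D1}
$$

Before the output of slot $t+1$ is observed, the states $(a,*)$ and $(\mathsf t_k,*)$ have probabilities
$$
\frac{\sigma p_f}2(1+p_fb_t\ell_a)\quad\text{and}\quad\frac\sigma2(1+p_fb_t\phi_k). \tag{D2}
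$$
Silence multiplies each by a factor in $[p_f,1]$. The estimate in a silent slot $t+1$ can therefore equal $(a,*)$ only if $b_t\ell_a\ge b_t\phi_k$ for all $k$. Combining this with $\phi_0=0$, (D1) and (4) gives the following property.

(★) Suppose slots $t$ and $t+1$ are silent and $\hat X_{t+1}=(a,*)$ is harmless. Then $\tilde D_t=D_a$ off $*$, the vector $s(b_t)$ is a positive multiple of $s(b_{t-1})B_a$, and $s(b_t)$ passes.

*The machine never halts.* After each delivery, the sensor selects an infinite safe word $w$ for the delivered tag. In the $\theta$th subsequent slot, it attempts exactly when $V_t$ mismatches $w_\theta$, or when $V_t=*$ and $I_t\notin\Sigma$. It never attempts in class $0$, so $F\le F_{\max}$.

At all times,
$$
\max_ab_t\ell_a\ge\max_kb_t\phi_k\ge0.
$$
In a silent slot, this follows from (D1), (4) and safety. After a delivery of $*$, both maxima are zero. After any other delivery, the first maximum is $1/2$ and the second is at most $1/2$.

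Suppose slot $t+1$ is silent. By (D2), the best harmless state has unnormalized posterior weight at least $\sigma p_f/2$, and at least that of every $(\mathsf t_k,*)$. A filler label paired with $*$ has weight at most $\sigma p_f/2$. A state with $v\ne *$ has weight at most
$$
2\sigma\cdot\frac3{4n(K+1)}\le\frac{\sigma p_f}2.
$$
The exact MAP estimate is therefore harmless in every silent slot. It is correct in every other slot, so $\mathcal J^*=0$.

*The machine halts after $T_0$ steps.* Fix any policy and any output history through slot $t$ of positive probability. There are two cases.

- The matrix $\tilde D_{t+1}$ agrees off $*$ with no $D_a$. By (★), two silent slots then produce an estimate that is not harmless. This event has probability at least $p_f^2$.
- It agrees off $*$ with some $D_a$. A tag with $q_0=1$ is then delivered in slot $t+1$ with probability at least $p_s\min P$. With conditional probability at least $p_f^{T_0+3}$, the next $T_0+3$ slots are silent. If all their estimates were harmless, (★) would give a safe word of length $T_0+2$, which is impossible.

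An estimate made in a silent slot is wrong with conditional probability at least $p_f\min M$. Every window of $T_0+4$ slots thus has expected cost at least
$$
p_s\,p_f^{T_0+4}(\min P)(\min M)>0,
$$
whatever the policy. Hence $\mathcal J^*>0$.

We conclude that $\mathcal J^*=0$ exactly when the machine never halts. A rational $\hat J$ with $\mathcal J^*\le\hat J\le C\mathcal J^*$ vanishes exactly when $\mathcal J^*$ does, so computing it would decide halting.
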